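# When is adversarially-trained linear regression optimal? Type 2 and the converse of Maurey's extension theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Much of the theory of adversarial training concerns linear predictors on Gaussian linear data. Without an adversary, nothing is lost by using a linear predictor. We determine how much is lost when there is one. For regression with $p$ features, $k$ outputs and attacks bounded in an arbitrary norm, we compare the best linear predictor with the best measurable predictor. We find that: **(A)** Linear predictors are optimal up to a dimension-free constant, for all covariances and radii, if and only if the attack norm has type 2. **(B)** For $\ell_q$-attacks the worst-case ratio is of order $\min(k,p)^{2/q-1}$ if $q\le2$, and $\min(k,q,\log 2p)$ if $q\ge2$. Jacobian regularization of nonlinear models loses the same factor. **(C)** For small radii and noiseless data, adversarial training computes a minimum-norm extension of an operator. In an infinite-dimensional Banach space, this is optimal up to a constant for all losses of cotype 2 if and only if the space has type 2. This proves the converse of Maurey's extension theorem of 1974, which to our knowledge was known only under additional structural assumptions.

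## 1 Introduction

Adversarial training fits a model to the worst perturbations of its inputs [1]. For linear regression with one output, Ribeiro, Zachariah, Bach and Schön [2] explain what it computes. The objective has a closed form involving the dual of the attack norm. In the overparametrized regime, its solution for small radii is the minimum-norm interpolator. They close by asking what carries over to nonlinear models.

The answer depends on whether linear predictors are the right ones to study. We test this where their case is strongest, on data that are exactly linear and Gaussian:
$$x\sim\mathcal N(0,\Sigma)\ \text{ in }\mathbb R^p,\qquad y=Ax+\varepsilon\in\mathbb R^k .$$
Here $\Sigma$ may be singular, and $\varepsilon$ is centered and independent of $x$. We write $|\cdot|$ for the Euclidean norm and assume $\sigma^2=\mathbb E|\varepsilon|^2<\infty$. For an attack norm $\|\cdot\|$ and a radius $\delta>0$, the adversarial risk is
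$$R^{\rm adv}(f)=\mathbb E\sup_{\|\Delta\|\le\delta}|y-f(x+\Delta)|^2 .$$

Let $R_{\rm lin}$ be its infimum over linear maps $f(z)=Bz$, and $R_{\rm all}$ its infimum over all Borel maps. The *price of linearity* $\Pi_k$ of the norm is the smallest constant such that
$$R_{\rm lin}\le\Pi_k\,R_{\rm all}$$
for every model with $k$ outputs and every radius. It is nondecreasing in $k$, since outputs can be padded with zeros.

With several outputs, the dual norm is replaced by $\|B\|_{\rm op}=\max_{\|v\|\le1}|Bv|$. The closed form of [2] then survives up to a factor of two.

**Proposition 1 (Regularized formulation).** *Let $J(B)=\mathbb E|y-Bx|^2+\delta^2\|B\|_{\rm op}^2$. Then*
$$J(B)\le R^{\rm adv}(B)\le\Big(\sqrt{\mathbb E|y-Bx|^2}+\delta\|B\|_{\rm op}\Big)^2\le2J(B).$$

The first inequality follows by averaging over $\Delta=\pm\delta v$, where $v$ attains the operator norm. The second is the triangle inequality. Neither uses the distribution of the data.

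In this paper we *characterize the attack norms for which linear adversarial training is optimal*. The contributions are:

- **A.** We prove that the price of linearity is bounded *if and only if the type 2 constant is bounded*. For every norm, we determine $\Pi_k$ up to a factor $\log^3(2k)$ (Section 4).
- **B.** We find its *exact order for all $\ell_q$-attacks*, and show that the gap appears in a random latent-space model (Section 5).
- **C.** We show that *Jacobian regularization and Lipschitz certificates* pay the same price (Section 6).
- **D.** We treat general losses in the interpolation regime, and prove the *converse of Maurey's extension theorem* (Section 7).

## 2 Related work

**Adversarial training in linear models.** The optimal adversarial risk within the linear class is studied in [3–5], and [6] extends the results of [2] to Wasserstein balls. Linear maps with several outputs appear in [7, 8]. Linear rules are optimal among all rules for separating two Gaussians with a common covariance [9, 10], and for Gaussian estimation under an average Euclidean budget [11]. Bahmani [12] gives lower bounds for general predictors. *We compare linear and arbitrary predictors for every attack norm and every number of outputs.*

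**Linear minimax estimation.** In the classical problem, a signal in a convex set is observed in Gaussian noise. Linear estimators are nearly minimax for one linear functional [13] and over quadratically convex sets [14]. Juditsky and Nemirovski [15] treat ellitopes using a Gaussian prior restricted to the signal set, and our upper bound adapts that idea. They also study nonlinear polyhedral estimators [16]. Neykov [17] uses type 2 to obtain efficient estimators. *Our main work is the converse: in the adversarial problem, type 2 is necessary.*

**Extension of operators.** Maurey [18] proved that every operator from a subspace of a type 2 space into a cotype 2 space extends to the whole space. Whether this property characterizes type 2 is the problem studied in [19]. Milman and Pisier [20] showed that it implies *weak* type 2, and their argument is the precursor of our polylogarithmic lower bound. Casazza and Nielsen [19] obtained type 2 under the Gaussian average property, which settles the problem for Banach lattices. *We remove this assumption, by showing that a substitute for it holds on a large subspace.*

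## 3 Background

Spaces are real, $c$ and $C$ denote positive universal constants, and $g$ is a standard Gaussian vector. We write $P_F$ for the orthogonal projection onto $F$. We often use that the mean of a convex function of a centered Gaussian vector increases with its covariance. Minimizers are chosen in a Borel way, as the measurable selection theorem permits. Risks are outer expectations when needed.

**Type and cotype.** The type 2 constant $T=T(X)$ of a normed space $X$, and the cotype 2 constant $C_2(Y)$ of a normed space $Y$, are the best constants in
$$\mathbb E\Big\|\sum_jg_jv_j\Big\|^2\le T^2\sum_j\|v_j\|^2,\qquad \sum_j\|y_j\|_Y^2\le C_2(Y)^2\,\mathbb E\Big\|\sum_jg_jy_j\Big\|_Y^2 .$$
A space has type 2, or cotype 2, when the corresponding constant is finite. Both inequalities pass to subspaces and to $\ell_2$-sums.

**Admissible matrices.** For $X=(\mathbb R^p,\|\cdot\|)$, let $\mathcal Q$ be the compact convex set of matrices $\sum_jv_jv_j^\top$ with $\sum_j\|v_j\|^2\le1$. Then $\|B\|_{\rm op}^2=\max_{Q\in\mathcal Q}\operatorname{tr}(BQB^\top)$. Call $u\in\mathbb R^{p\times r}$ *admissible* if $uu^\top\preceq Q$ for some $Q\in\mathcal Q$. In that case
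$$\|Bu\|_F\le\|B\|_{\rm op}\quad\text{for all }B.\tag{1}$$

The type 2 constant at rank $k$ is defined by
$$T_k^2=\sup\big\{\mathbb E\|ug\|^2:\ u\in\mathbb R^{p\times k}\text{ admissible}\big\}.$$
We have $T_k\ge1$ and $\sup_kT_k=T$. Applying (1) to single rows gives $\|u\xi\|\le|\xi|$, so $T_k^2\le\min(k,p)$.

**$K$-convexity.** Let $K(X)$ be the supremum over $r$ of the norm of the projection $\psi\mapsto\sum_{i\le r}g_i\,\mathbb E[g_i\psi(g)]$ on square-integrable $X$-valued functions of $g\in\mathbb R^r$. It equals $K(X^*)$ and does not increase on subspaces. We use two theorems of Pisier ([21]; [22, Chapter 2]):

- $K(X)\le C\log(2\dim X)$.
- If $K(X)=\infty$, then for every $m$ there are unit vectors $v_1,\dots,v_m$ with $\|\sum_ja_jv_j\|\ge\frac12\sum_j|a_j|$ for all $a$.

Such vectors satisfy $\mathbb E\|\sum_jg_jv_j\|^2\ge m^2/(2\pi)$. Hence $K(X)<\infty$ whenever there is a constant $\Lambda$ with
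$$\mathbb E\Big\|\sum_{j\le m}g_jv_j\Big\|^2\le\Lambda\log^3(2m)\sum_{j\le m}\|v_j\|^2\quad\text{for all }m\text{ and all }v_j\in X.\tag{2}$$

## 4 Adversarial training and the type of the attack norm

Our first result relates the price of linearity to the geometry of the attack.

**Theorem 1.** *Let $X=(\mathbb R^p,\|\cdot\|)$ be any normed space and let $\Pi=\sup_k\Pi_k$.*

*(a) For every $k\ge1$,*
$$c\,\frac{T_k^2}{\log^3(2k)}\le\Pi_k\le24\,T_k^2 .$$

*(b) We have $T\le8K(X)\,\Pi$. Moreover, $T\le\Phi(\Pi)$ for a finite nondecreasing function $\Phi$ that depends on neither $p$ nor the norm.*

*In particular, a family of norms has bounded price of linearity if and only if it has bounded type 2 constant.*

**Remark 1.** Since $T_1=1$, no norm produces a large gap with a single output. The dependence on the norm is invisible in the setting of [2–5].

Adversarial training attains $R_{\rm lin}$ up to a constant from finitely many samples. The theorem therefore applies to the trained estimator.

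**Proposition 2.** *Let $\widehat B$ minimize the empirical adversarial risk on $n\ge16\operatorname{rank}\Sigma+160$ independent samples. With probability at least $0.9$, $R^{\rm adv}(\widehat B)\le600\,R_{\rm lin}$.*

The lower bounds rest on two lemmas. The first builds models that are hard for linear predictors.

**Lemma 1.** *Let $u$ be admissible and let $D$ be a matrix with $\ker u\subset\ker D$. In the model $x=ug$, $y=Dg$, $\delta=1$, we have $R_{\rm lin}\ge\frac12\|D\|_F^2$. If also $|D\xi|\le\|u\xi\|$ for all $\xi$, then $R_{\rm all}\le4$.*

**Lemma 2.** *Let $N$ be a norm on $\mathbb R^r$, with dual norm $N_*$ and $K$-convexity constant $K$. Put $\tau^2=\mathbb EN(g)^2$.*

*(a) There is a matrix $M\succeq0$ with $\mathbb EN_*(Mg)\le1$ and $\operatorname{tr}M\ge\tau/K$.*

*(b) There are at most $\log_2(2r)$ mutually orthogonal subspaces $F_j$, and weights $w_j>0$, such that*
$$\sum_jw_j|\xi_j|\le N\Big(\sum_j\xi_j\Big)\quad\text{for all }\xi_j\in F_j,\qquad\text{and}\qquad\sum_jw_j\sqrt{\dim F_j}\ge\frac{\tau}{21K}.$$

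Part (a) is a standard use of $K$-convexity. Part (b) is the key new step. It is a version of the low $M^*$-estimate [23] that treats all scales of the spectrum of $M$ at once, without losing a factor for their number. Proposition 2 and both lemmas are proved in Appendix A.

In Lemma 2(b), put $F=\bigoplus_jF_j$ and $D=\sum_jw_jP_{F_j}$. The Cauchy–Schwarz inequality and $K\le C\log(2r)$ give
$$|D\xi|\le N(P_F\xi),\qquad\|D\|_F^2=\sum_jw_j^2\dim F_j\ge\frac{c\,\tau^2}{\log^3(2r)}.\tag{3}$$

*Proof of Theorem 1.* **Upper bound in (a).** Write $\min_BJ(B)=\sigma^2+V$. By the minimax theorem, there is $Q\in\mathcal Q$ with
$$V=\inf_B\Big\{\operatorname{tr}\big((A-B)\Sigma(A-B)^\top\big)+\delta^2\operatorname{tr}(BQB^\top)\Big\}.$$
This problem separates over rows. The function
$$a\mapsto\inf_b\{(a-b)^\top\Sigma(a-b)+\delta^2b^\top Qb\}$$
is a nonnegative quadratic form $a^\top Sa$, so $V=\operatorname{tr}(ASA^\top)$. Taking $b=0$ and $b=a$ shows that $S\preceq\Sigma$ and $S\preceq\delta^2Q$.

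Replace $S$ by $S^{1/2}PS^{1/2}$, where $P$ projects onto the row space of $AS^{1/2}$. These three relations are preserved, and the rank is now at most $k$. Thus $S=\delta^2uu^\top$ with $u\in\mathbb R^{p\times k}$ admissible.

Let $\theta^2=1/(6T_k^2)$ and $U=\theta\delta ug$. Since $\operatorname{Cov}U\preceq\Sigma$, we may write $x=Z+U$ with $Z$, $U$, $\varepsilon$ independent. Consider the attack $\Delta=-U\mathbf 1_{\|U\|\le\delta}$, which is independent of $\varepsilon$. For every $f$,
$$\begin{aligned}R^{\rm adv}(f)&\ge\sigma^2+\mathbb E\big[|AU+AZ-f(Z)|^2\mathbf 1_{\|U\|\le\delta}\big]\\&\ge\sigma^2+\mathbb E\big[|AU|^2\mathbf 1_{\|U\|\le\delta}\big]\\&\ge\sigma^2+\mathbb E\big[|AU|^2(1-\|U\|^2/\delta^2)\big].\end{aligned}$$
The second step uses the symmetry of $U$.

Lemma 3 in Appendix A gives $\mathbb E[|AU|^2\|U\|^2]\le3\,\mathbb E|AU|^2\,\mathbb E\|U\|^2$. Since $\mathbb E|AU|^2=\theta^2V$ and $\mathbb E\|U\|^2\le\delta^2/6$,
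$$R_{\rm all}\ge\sigma^2+\frac{V}{12T_k^2}.$$
Proposition 1 gives $R_{\rm lin}\le2(\sigma^2+V)$, and the bound follows.

**Lower bound in (a).** Let $u\ne0$ be admissible with $k$ columns. After removing its kernel, we may assume that $u\in\mathbb R^{p\times r}$ is injective, with $r\le k$. Apply Lemma 2 to $N(\xi)=\|u\xi\|$. The matrix $uP_F$ is admissible, so Lemma 1 and (3) give
$$\Pi_k\ge\tfrac18\|D\|_F^2\ge c\,\tau^2/\log^3(2k).$$
Take the supremum over $u$.

**Part (b).** Keep $u$ and $N$, and take $M$ from Lemma 2(a). In the model $x=ug$, $y=M^{1/2}g$, $\delta=1$, Lemma 1 gives $R_{\rm lin}\ge\tau/(2K(X))$.

Given an attacked input $z$, predict $M^{1/2}\widehat\xi$, where
$$\widehat\xi\in\arg\min\{N_*(M\xi):\ \|z-u\xi\|\le1\}.$$
The true $g$ is feasible. Hence $h=\widehat\xi-g$ satisfies $N(h)\le2$ and $N_*(Mh)\le2N_*(Mg)$. As in the slow-rate bound for the Lasso, Hölder's inequality gives
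$$|M^{1/2}h|^2=\langle h,Mh\rangle\le4N_*(Mg)$$
for every attack. So $R_{\rm all}\le4$, and $T\le8K(X)\Pi$.

It remains to bound $K(X)$ in terms of $\Pi$. Suppose that spaces $X_1,X_2,\dots$ have bounded price of linearity while $K(X_n)\to\infty$. By (a), they satisfy (2) with a common $\Lambda$, and so does their $\ell_2$-sum. That sum therefore has a finite $K$-convexity constant. It contains every $X_n$, which is a contradiction. ∎

## 5 Adversarial training under $\ell_q$-attacks

### 5.1 The exact order of the gap

For the usual attacks, the logarithmic loss in Theorem 1 disappears.

**Theorem 2.** *For $\ell_q$-attacks on $\mathbb R^p$, up to universal constants,*
$$\Pi_k\asymp\begin{cases}\min(k,p)^{2/q-1},&1\le q\le2,\\[2pt]\min(k,\,q,\,\log2p),&2\le q\le\infty.\end{cases}$$

Thus $\ell_2$-adversarial training is always optimal up to a constant. With enough outputs, $\ell_\infty$-adversarial training loses a factor of order $\log p$ in the worst case. Under $\ell_1$-attacks the factor is of order $p$. The proof is in Appendix B.

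### 5.2 A latent-space model

The gap also occurs for typical features. Consider the latent-space model used in the experiments of [2], with Gaussian loadings and no noise. The task is to predict the latent vector.

**Proposition 3.** *Let $W\in\mathbb R^{p\times k}$ have independent $\mathcal N(0,1)$ entries, with $Ck\le p\le e^k$. Let $y\sim\mathcal N(0,I_k)$ and $x=Wy$. With probability at least $3/4$ over $W$, under $\ell_\infty$-attacks of any radius $\delta\le1$,*
$$R_{\rm lin}\ge\frac{\delta^2}{25\pi},\qquad R^{\rm adv}(f)\le\frac{16\,\delta^2}{\log(p/k)}\quad\text{for }f(z)\in\arg\min_\xi\|z-W\xi\|_\infty .$$

Throughout this range, adding features cannot bring the linear risk below order $\delta^2$. The bound for the nonlinear predictor, which is a linear program, keeps decreasing.

## 6 Relation to Jacobian regularization

Proposition 1 says that, for linear predictors, adversarial training is regularization up to a factor of two. The usual nonlinear counterpart penalizes the Jacobian [24]. With the matching norm, its objective is
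$$J(f)=\mathbb E|y-f(x)|^2+\delta^2\,\mathbb E\|\nabla f(x)\|_{\rm op}^2 .$$

**Proposition 4.** *Let $f$ be continuously differentiable with $J(f)<\infty$, and let $B=\mathbb E\nabla f(x)$. Then*
$$J(f)\ge J(B)+\mathbb E|f(x)-Bx|^2 .$$
*Consequently, $\frac12R_{\rm lin}\le\inf_fJ(f)\le R_{\rm lin}$.*

*Proof.* Gaussian integration by parts gives $\mathbb E[f(x)x^\top]=B\Sigma$. So $f(x)-Bx$ is orthogonal to all linear functions of $x$, and also to $\varepsilon$. Therefore
$$\mathbb E|y-f(x)|^2=\mathbb E|y-Bx|^2+\mathbb E|f(x)-Bx|^2 .$$
Jensen's inequality handles the penalty, and Proposition 1 gives the last claim. ∎

Averaging a derivative in this way goes back to Lindenstrauss [25]. Combined with Theorem 1, it shows that *the optimal regularized risk matches the optimal adversarial risk in all Gaussian linear models, up to constants, exactly for type 2 attacks*.

The same argument applies to certificates. If $f$ as above is $L$-Lipschitz, the usual bound on its adversarial risk is $\big(\sqrt{\mathbb E|y-f(x)|^2}+\delta L\big)^2$. This bound is never below $R_{\rm lin}$, whatever the architecture.

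## 7 Results for general loss functions

As in [2, Section 8], we now allow other losses and inputs in a Banach space $X$. The loss is $\|y-f(x+\Delta)\|_Y^2$ for a finite-dimensional normed space $Y$.

Let $x$ be Gaussian with support a finite-dimensional subspace $E\subset X$. Let $y=Ax$, where $A:E\to Y$ has operator norm one. Once the training inputs span $E$, the linear interpolators are exactly the extensions of $A$. The minimum-norm interpolator has norm
$$e(A)=\min\{\|B\|:\ B:X\to Y\text{ linear},\ B|_E=A\}.$$
The minimum exists by weak-$*$ compactness.

**Proposition 5 (Interpolation regime).** *As $\delta\to0$,*
$$R_{\rm lin}/\delta^2\to e(A)^2,\qquad1-o(1)\le R_{\rm all}/\delta^2\le4 .$$

The proof is in Appendix C. For one output, $e(A)=1$ by the Hahn–Banach theorem, which is the duality behind Theorem 1 of [2].

Let $\lambda(X)$ be the supremum of $e(A)$ over all $E$, $A$ and $Y$ as above with $C_2(Y)\le2$. This class includes Euclidean and $\ell_1$ errors. By Proposition 5, the worst-case price of linearity in the interpolation regime lies between $\lambda(X)^2/4$ and $\lambda(X)^2$.

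**Theorem 3.** *For an infinite-dimensional Banach space $X$, the following are equivalent.*

1. *$X$ has type 2.*
2. *$\lambda(X)<\infty$.*
3. *Every bounded operator from a closed subspace of $X$ into a Banach space of cotype 2 has a bounded extension to $X$.*

*In that case, $\lambda(X)\le2T(X)$ and $T(X)\le C\,K(X)\,\lambda(X)^2$.*

*Proof.* Maurey's theorem [18] provides an extension of norm at most $T(X)C_2(Y)\|A\|$. So 1 implies 2 and 3.

For the converses we use a standard fact. For every finite-dimensional $E\subset X$, there is a closed subspace $X_E$ of finite codimension with
$$\|x\|\le2\|x+h\|,\qquad\|h\|\le3\|x+h\|\qquad(x\in E,\ h\in X_E).\tag{4}$$
It is the common kernel of finitely many norm-one functionals that compute the norm on $E$ up to a factor of two.

**2 implies 1.** Write $\lambda=\lambda(X)$. Take $v_1,\dots,v_m\in X$ with $\sum_j\|v_j\|^2=1$, and put $\tau^2=\mathbb E\|\sum_jg_jv_j\|^2$. We must bound $\tau$.

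Restrict $\xi\mapsto\sum_j\xi_jv_j$ to the orthogonal complement of its kernel. This gives an injective map $u:\mathbb R^r\to X$. It satisfies (1) for all operators $B$ from $X$ to a Euclidean space. Apply Lemma 2(b) to $N(\xi)=\|u\xi\|$, and set $E=u(F)$.

*Step 1: $K(X)$ is finite.* By (3), the map $u\xi\mapsto D\xi$ has norm at most one on $E$. It has an extension $B$ with $\|B\|\le\lambda$, so $\|D\|_F=\|BuP_F\|_F\le\lambda$. Hence $\tau^2\le C\lambda^2\log^3(2m)$, which is (2).

*Step 2: a cotype 2 loss that detects $\tau$.* Define a norm on $E$ by
$$L(u\xi)=\sum_jw_j|P_{F_j}\xi|,\qquad\xi\in F.$$
Every centered Gaussian vector $G$ in a Euclidean space satisfies $\mathbb E|G|\ge\sqrt{2/\pi}\,(\mathbb E|G|^2)^{1/2}$. This follows by diagonalizing its covariance and using concavity of the square root. With Minkowski's inequality, it shows that $(E,L)$ has cotype 2 constant at most $\sqrt{\pi/2}$. With Lemma 2(b), it gives
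$$L\le\|\cdot\|\ \text{ on }E,\qquad\mathbb EL(uP_Fg)\ge c\,\tau/K(X).\tag{5}$$

*Step 3: this loss is dominated by a Euclidean one.* This step is a finite-dimensional form of the main theorem of [19]. We prove it by a graph argument in the manner of Lindenstrauss and Tzafriri [26].

Call an operator $B:X\to\ell_2^d$, for any $d$, *dominating* if $L(x)\le|Bx|$ on $E$. Dominating operators exist because $E$ is finite-dimensional. Let $\gamma>0$ be the infimum of their norms. We claim that $\gamma\le160\lambda^2$.

Take a dominating $B$, and put $a=\|B\|^{1/2}$ and $S=B/a$. Then $\|S\|=a$, and $L(x)\le a|Sx|$ on $E$. By Dvoretzky's theorem [22, Chapter 4], the infinite-dimensional space $X_E$ admits a linear map $\iota:\ell_2^d\to X_E$ with $|h|\le\|\iota h\|\le2|h|$.

Let $Y$ be $E$ with the norm $(L(x)^2+|Sx|^2)^{1/2}$. Then $C_2(Y)\le2$. By (4) and (5), the map
$$x+\iota Sx\ \longmapsto\ x\in Y\qquad(x\in E)$$
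is well defined and has norm at most $\sqrt{13}<4$. Extend it to $\Psi:X\to Y$ with $\|\Psi\|\le4\lambda$.

For $x\in E$ we have $x=\Psi x+\Psi\iota Sx$, and both terms lie in $E$. Hence
$$L(x)\le L(\Psi x)+L(\Psi\iota Sx)\le a|S\Psi x|+8\lambda|Sx| .$$
So $B'x=\sqrt2\,(aS\Psi x,\ 8\lambda Sx)$ defines a dominating operator on $X$. For all $x\in X$ we have $|S\Psi x|\le4\lambda\|x\|$ and $|Sx|\le a\|x\|$. Therefore
$$\gamma^2\le\|B'\|^2\le2(16+64)\lambda^2a^2=160\lambda^2\|B\|.$$
Taking the infimum over $B$ proves the claim.

*Step 4: conclusion.* For every dominating $B$, (1) gives
$$\mathbb EL(uP_Fg)\le\|BuP_F\|_F\le\|B\|.$$
With (5) and Step 3, this yields $\tau\le CK(X)\lambda^2$.

**3 implies 1.** Suppose that $X$ does not have type 2. Then no closed subspace $X'$ of finite codimension has type 2. By the previous implication, $\lambda(X')=\infty$ for every such $X'$.

Start from $X_1=X$. Given $X_n$, choose a finite-dimensional $E_n\subset X_n$ and a norm-one map $A_n:E_n\to Y_n$, with $C_2(Y_n)\le2$, whose extensions to $X_n$ all have norm at least $4^n$. Put $X_{n+1}=X_n\cap X_{E_1+\dots+E_n}$.

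By (4), every finite sum $x=\sum_nx_n$ with $x_n\in E_n$ has partial sums of norm at most $2\|x\|$. So $\|x_n\|\le4\|x\|$. The map $x\mapsto(2^{-n}A_nx_n)_n$ is therefore bounded from the closed span of the $E_n$ into the $\ell_2$-sum of the $Y_n$, which has cotype 2. Any extension to $X$ would have norm at least $2^n$ for every $n$. Thus 3 fails. ∎

**Remark 2.** The Gaussian average property in [19] asks for a seminorm of $\ell_1$ form that satisfies an estimate like (5) on the whole space. Lemma 2(b) supplies one only on the subspace $E$. This is enough, because the extension property is a statement about subspaces.

## 8 Conclusion

On Gaussian linear data, the type 2 constant of the attack norm decides whether linear adversarial training is optimal up to a constant. When it is bounded, the linear theory gives the order of the best possible risk. When it is large, there are models in which a convex program applied to the attacked input is far more robust than every linear predictor. Neither Jacobian penalties nor Lipschitz certificates capture this gain.

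Two questions remain open. We do not know the best function $\Phi$ in Theorem 1, or how much of the factor $\log^3(2k)$ is necessary for general norms. Also, Theorem 1 uses the Euclidean loss and all radii, while Theorem 3 uses vanishing radii and all cotype 2 losses. We have not shown that the Euclidean loss at vanishing radii alone forces type 2.

# Appendix

## A Adversarial training and the type of the attack norm

### A.1 Proof of Lemma 1

The kernel condition gives a matrix $A$ with $Au=D$, so this is a Gaussian linear model. By Proposition 1 and (1),
$$R^{\rm adv}(B)\ge\|D-Bu\|_F^2+\|Bu\|_F^2\ge\tfrac12\|D\|_F^2 .$$
For the second claim, given $z=x+\Delta$, choose $\widehat x$ in the range of $u$ with $\|z-\widehat x\|\le1$, and predict $A\widehat x$. The error is at most $\|\widehat x-x\|\le2$. ∎

### A.2 Proof of Lemma 2

**(a)** Choose $\psi(g)$ with $N_*(\psi(g))=N(g)$ and $\langle\psi(g),g\rangle=N(g)^2$. Let $M_0=\mathbb E[\psi(g)g^\top]$. Then $\operatorname{tr}M_0=\tau^2$. The $K$-convexity of the dual space gives $\mathbb EN_*(M_0g)\le K\tau$.

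Set $M=(M_0M_0^\top)^{1/2}/(K\tau)$. The vector $Mg$ has the law of $M_0g/(K\tau)$. The sum of the singular values of $M_0$ is at least its trace, so $\operatorname{tr}M\ge\tau/K$.

**(b)** Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $M$, with orthonormal eigenvectors $e_i$.

Suppose first that $\mu_1\ge\operatorname{tr}M/6$. Taking expectations in $|\langle e_1,Mg\rangle|\le N(e_1)N_*(Mg)$ gives $N(e_1)\ge\sqrt{2/\pi}\,\mu_1$. The single subspace $\mathbb Re_1$, with weight $N(e_1)$, then suffices.

Otherwise $\sum_{i\ge4}\mu_i\ge\operatorname{tr}M/2$. For each $j\ge2$ with $2^j\le\operatorname{rank}M$, put
$$G_j=\operatorname{span}\{e_i:\ 2^{j-1}<i\le2^j\},\qquad n_j=2^{j-2},\qquad\nu_j=\mu_{2^j}.$$
Then $\dim G_j=2n_j$. Monotonicity of the eigenvalues gives
$$\sum_j\nu_j^2P_{G_j}\preceq M^2,\qquad\sum_jn_j\nu_j\ge\frac14\sum_{i\ge4}\mu_i\ge\frac{\operatorname{tr}M}8.\tag{S.1}$$

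We now run the symmetrization proof of the low $M^*$-estimate [27] on all blocks together. Draw independent vectors $a_{ji}\sim\mathcal N(0,P_{G_j})$ for $1\le i\le n_j$, and define
$$H(\xi)=\sum_j\frac{\nu_j}{\sqrt{n_j}}\sum_{i\le n_j}|\langle a_{ji},\xi\rangle|,\qquad\text{so that}\qquad\mathbb EH(\xi)=\sqrt{\tfrac2\pi}\sum_j\nu_j\sqrt{n_j}\,|P_{G_j}\xi| .$$

The contraction principle [28, Section 4.2] states that $\mathbb E\sup_t\sum_i\epsilon_i|t_i|\le\mathbb E\sup_t\sum_i\epsilon_it_i$, for independent signs $\epsilon_i$ and $t$ in any bounded set. Applying it after symmetrization gives
$$\mathbb E\sup_{N(\xi)\le1}\big(\mathbb EH(\xi)-H(\xi)\big)\le2\,\mathbb EN_*\Big(\sum_{j,i}\frac{\nu_j}{\sqrt{n_j}}\epsilon_{ji}a_{ji}\Big)\le2\,\mathbb EN_*(Mg)\le2 .$$
The middle inequality holds because the vector in parentheses is Gaussian with covariance $\sum_j\nu_j^2P_{G_j}\preceq M^2$.

Fix a realization for which the supremum is at most 2. Let $F_j$ consist of the vectors of $G_j$ orthogonal to all $a_{ji}$. Then $\dim F_j\ge n_j$. On $\bigoplus_jF_j$ we have $H=0$, and so $\mathbb EH(\xi)\le2N(\xi)$ by homogeneity. This is the first claim, with $w_j=\nu_j\sqrt{n_j/(2\pi)}$. Finally, (S.1) gives
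$$\sum_jw_j\sqrt{\dim F_j}\ge\frac{\operatorname{tr}M}{8\sqrt{2\pi}}\ge\frac\tau{21K}.\qquad∎$$

### A.3 A Gaussian moment inequality

**Lemma 3.** *For every centered Gaussian vector $U$, matrix $A$ and norm $\|\cdot\|$,*
$$\mathbb E\big[|AU|^2\|U\|^2\big]\le3\,\mathbb E|AU|^2\,\mathbb E\|U\|^2 .$$

*Proof.* By summing over rows and rescaling, we may assume that $\zeta=AU$ is a standard normal variable. Write $U=\zeta v+U'$, with $U'$ independent of $\zeta$, and let $h(s)=\mathbb E\|sv+U'\|^2$.

The function $t\mapsto\mathbb E\|v+tU'\|^2$ is even and convex. So $h(s)/s^2$ is even and nonincreasing in $|s|$. Since $\mathbb E(\zeta^4-3\zeta^2)=0$,
$$\mathbb E\big[(\zeta^2-3)h(\zeta)\big]=\mathbb E\Big[(\zeta^4-3\zeta^2)\Big(\frac{h(\zeta)}{\zeta^2}-\frac{h(\sqrt3)}3\Big)\Big]\le0 .\qquad∎$$

### A.4 Proof of Proposition 2

Let $B_0$ attain $R_{\rm lin}$, and put $s^2=20R_{\rm lin}$. By Markov's inequality, the empirical adversarial risk of $B_0$ is at most $s^2$ with probability at least $0.95$. The same bound then holds for $\widehat B$. By Proposition 1 for the empirical distribution, $\delta\|\widehat B\|_{\rm op}\le s$, and the empirical $L_2$ norm of $(\widehat B-B_0)x$ is at most $2s$.

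The smallest singular value of an $n\times r$ standard Gaussian matrix is at least $\sqrt n-\sqrt r-t$ with probability at least $1-e^{-t^2/2}$. Take $r=\operatorname{rank}\Sigma$ and $t=\sqrt n/4$. With probability at least $1-e^{-5}$, every linear function of $x$ then has population $L_2$ norm at most twice its empirical norm.

On both events, Proposition 1 gives
$$\sqrt{R^{\rm adv}(\widehat B)}\le\sqrt{R_{\rm lin}}+4s+s\le\sqrt{600\,R_{\rm lin}}.\qquad∎$$

## B Adversarial training under $\ell_q$-attacks

### B.1 Upper bounds in Theorem 2

By Theorem 1, it suffices to bound $T_k^2$. Recall that $T_k^2\le\min(k,p)$, which settles $q=1$.

**The case $q\ge2$.** For finite $q$, Gaussian moments and the triangle inequality in $\ell_{q/2}$ give
$$\mathbb E\Big\|\sum_jg_jv_j\Big\|_q^2\le q\Big(\sum_i\Big(\sum_j(v_j)_i^2\Big)^{q/2}\Big)^{2/q}\le q\sum_j\|v_j\|_q^2 .$$
For $q\ge s=\max(2,\log p)$, we have $\|\cdot\|_q\le\|\cdot\|_s\le e\|\cdot\|_q$. Hence $T^2\le C\min(q,\log2p)$.

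**The case $1<q<2$.** Let $u\ne0$ be admissible. After removing its kernel, it has $m\le\min(k,p)$ columns. The relation $uu^\top\preceq\sum_jv_jv_j^\top$ lets us write $u=\sum_jv_jc_j^\top$, with $\sum_jc_jc_j^\top\preceq I_m$ and $\sum_j\|v_j\|_q^2\le1$.

Let $u_i$ be the nonzero rows of $u$, and let $\rho=(\sum_i|u_i|^q)^{1/q}$. Minkowski's inequality gives $\mathbb E\|ug\|_q^2\le\rho^2$.

Put $\pi_i=|u_i|^q/\rho^q$ and $\theta_i=u_i/|u_i|$, and let $q'$ be the conjugate exponent of $q$. Hölder's inequality gives
$$\rho=\sum_i\pi_i^{1/q'}\langle\theta_i,u_i\rangle\le\sum_j\|v_j\|_q\,b_j,\qquad b_j=\Big(\sum_i\pi_i|\langle\theta_i,c_j\rangle|^{q'}\Big)^{1/q'} .$$
With $\alpha=2/q'$, we have $b_j^2\le|c_j|^{2(1-\alpha)}\big(\sum_i\pi_i\langle\theta_i,c_j\rangle^2\big)^\alpha$. Therefore
$$\rho^2\le\sum_jb_j^2\le\Big(\sum_j|c_j|^2\Big)^{1-\alpha}\Big(\sum_{i,j}\pi_i\langle\theta_i,c_j\rangle^2\Big)^\alpha\le m^{1-\alpha}=m^{2/q-1}.$$

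### B.2 Lower bounds in Theorem 2

We apply Lemma 1 to classical Euclidean subspaces of $\ell_q^p$.

**The case $q\le2$.** Let $m=\min(k,p)$, and identify $\mathbb R^m$ with the first $m$ coordinates. Kashin's theorem [30] gives a subspace $F\subset\mathbb R^m$ with $\dim F\ge m/2$ on which $\|\xi\|_1\ge c\sqrt m\,|\xi|$.

The matrix $u=P_F/\sqrt m$ is admissible, because $uu^\top\preceq\frac1m\sum_{i\le m}e_ie_i^\top$ for the coordinate vectors $e_i$. Since $\|\cdot\|_q\ge m^{1/q-1}\|\cdot\|_1$ on $\mathbb R^m$, the matrix $D=cm^{1/q-1}P_F$ satisfies $|D\xi|\le\|u\xi\|_q$. Lemma 1 gives $\Pi_k\ge c^2m^{2/q-1}/16$.

**The case $q\ge2$.** Let $m=\lfloor\min(k,q,\log_5p)\rfloor$. If $m=0$, then $p<5$ and the trivial bound $\Pi_k\ge1$ suffices.

Otherwise, let the nonzero rows of $W\in\mathbb R^{p\times m}$ form a $\frac12$-net of the unit sphere with at most $5^m$ points. Then $\|W\xi\|_q\ge|\xi|/2$.

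The vector $v=\frac15\operatorname{sign}(Wg)$, with $\operatorname{sign}0=0$, has $\|v\|_q\le5^{m/q-1}\le1$. Put $u=\mathbb E[vg^\top]=\frac15\sqrt{2/\pi}\,W$. Bessel's inequality gives $uu^\top\preceq\mathbb Evv^\top\in\mathcal Q$, so $u$ is admissible. Lemma 1 with $D=\frac1{10}\sqrt{2/\pi}\,I_m$ gives $\Pi_k\ge m/(400\pi)$. ∎

### B.3 Proof of Proposition 3

By Gaussian concentration, all rows $W_i$ have norm at most $5\sqrt k$, except with probability at most $pe^{-8k}\le e^{-7}$. On this event, the vector with entries $v_i=|W_i|\operatorname{sign}\langle W_i,g\rangle/(5\sqrt k)$ lies in $[-1,1]^p$. As in B.2, the matrix $\mathbb E[vg^\top]=\sqrt{2/\pi}\,W/(5\sqrt k)$ is admissible.

Put $t=2\delta^2/(25\pi k)\le1$. Proposition 1 and (1) give
$$R^{\rm adv}(B)\ge\|I_k-BW\|_F^2+t\|BW\|_F^2\ge\frac{kt}{1+t}\ge\frac{\delta^2}{25\pi}.$$

For the nonlinear predictor we need an estimate that goes back to Gluskin [31]. Half-spaces in $\mathbb R^k$ have VC dimension $k+1$. So, with probability at least $0.9$, the fraction of rows in every half-space is within $C'\sqrt{k/p}$ of its Gaussian measure, for a universal $C'$ [29, Section 8.3].

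Put $s=\frac12\sqrt{\log(p/k)}$. When $p/k$ exceeds a universal constant, $\mathbb P(g_1\ge s)>C'\sqrt{k/p}$. Every half-space $\{w:\langle w,\xi\rangle\ge s\}$ with $|\xi|=1$ then contains a row. Hence $\|W\xi\|_\infty\ge s|\xi|$ for all $\xi$.

By optimality of $f(z)$, we have $\|W(f(z)-y)\|_\infty\le2\delta$. Therefore $|f(z)-y|^2\le4\delta^2/s^2=16\delta^2/\log(p/k)$. ∎

## C Results for general loss functions

*Proof of Proposition 5.* A minimum-norm extension has risk $\delta^2e(A)^2$. Conversely, every linear $B$ satisfies
$$R^{\rm adv}(B)\ge\max\big\{\mathbb E\|(A-B)x\|_Y^2,\ \delta^2\|B\|^2\big\}.$$
If $R^{\rm adv}(B)\le\delta^2e(A)^2$, it follows that $\|A-B|_E\|=O(\delta)$, because $x$ has full support in $E$. Fix a bounded projection $P$ of $X$ onto $E$. The operator $B+(A-B|_E)P$ extends $A$, so $\|B\|\ge e(A)-O(\delta)$. This proves the first claim.

Predicting $A\widehat x$, for a point $\widehat x\in E$ nearest to the attacked input, has error at most $2\delta$. Thus $R_{\rm all}\le4\delta^2$.

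For the lower bound, choose $v\in E$ with $\|v\|=\|Av\|_Y=1$. Fix a predictor, and let $\ell(x)$ be a measurable majorant of its worst-case loss at $x$. For every $z\in E$, both $z+\delta v$ and $z-\delta v$ can be moved to $z$. Their outputs are at distance $2\delta$, so
$$\ell(z+\delta v)+\ell(z-\delta v)\ge2\delta^2 .$$
Let $\varphi$ be the density of $x$ on $E$. Integrate this inequality against $\min\{\varphi(z+\delta v),\varphi(z-\delta v)\}$, whose total mass tends to one. We obtain $\mathbb E\ell(x)\ge(1-o(1))\delta^2$, uniformly over predictors. ∎
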